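# Self-Correcting Diffusion Models: Converting Consistency Loss into Score Accuracy without Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion denoiser is consistent if its predictions form a martingale along its own sampling trajectories. The consistency loss reveals that a model is wrong, but lowering it can move the model away from the truth. We construct an explicit correction that uses no data and lowers the true mean-square score error, averaged over noise levels, by a fixed multiple of this loss. We work in continuous time and assume that the data and the denoiser's outputs lie in a known compact convex set of radius $R$. The same correction works for every distribution on that set, and the denoiser need not be smooth, conservative or accurate. If the loss compares signal-to-noise ratios at most $D$ apart, the multiple is $1/(32\max\{1,R^2D\})$. Its decay in $R^2D$ is optimal up to a logarithm. For $L$-Lipschitz denoisers and windows of relative length $1/(2L)$, it is $1/8$ in every dimension. One correction can be approximated with polynomially many evaluations of the denoiser. If the loss includes all nearby pairs of noise levels, repeated correction converges to a consistent and conservative denoiser, and no step increases the error for any of these distributions.

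## 1 Introduction

A diffusion model is specified by a denoiser $h$, which predicts a clean sample from a noisy one at each noise level. Generation feeds these predictions back into the model. The optimal denoiser is the posterior mean of the data, and the distance to it is, up to a weight, the score error.

Daras, Dagan, Dimakis and Daskalakis (2023) observed that the optimal denoiser is *consistent*: its current prediction is the average of the predictions it will make later in the same run. They proved that a consistent, conservative denoiser that is correct on an open set at one noise level is correct everywhere. They also found that penalizing inconsistency improves image models.

Their motivating question was how to reduce the score error where the data provide no supervision. Their conclusion names three gaps: the benefit of the penalty is indirect, conservativeness is not enforced, and the theorem requires exact learning.

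**The Self-Correction Challenge:** Every distribution has a consistent denoiser, so a violation of consistency does not say which prediction should change. The usual projection argument does not help. Consistent denoisers do not form a convex set, and the norm that measures the error depends on the unknown data. In fact, the truncated gradient used in consistency training can point away from the truth even for Gaussian data (Section 5).

> **Question 1.** Given only a denoiser, can one efficiently compute another whose true score error is smaller, whatever the data distribution, by an amount comparable to the consistency loss?

**Our Approach:** Adding noise is the same operation for every data distribution. We use it to construct, from $h$ alone, a vector field $u$ such that
$$
\langle u,\;h^p-h\rangle_p=\text{consistency loss of }h\text{ under }p .
$$
Here $h^p$ is the optimal denoiser of $p$, and the inner product is the one that defines the score error under $p$. The identity holds for all $p$ on the given set at once, however large the error is.

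To evaluate $u$ at a point, we add noise to the point and measure the model's inconsistency there. We then compute how a prediction at the original point would affect that inconsistency.

**Theorem 1.1 (informal).** *Let $h$ be a measurable denoiser with values in a compact convex set $K$ of radius $R$. Suppose the consistency loss uses windows of length at most $D$, with weights dominated by those of the score error. There is an explicit $h^+$, computed without data, such that for every distribution $p$ on $K$,*
$$
\mathrm{error}_p(h^+)\le \mathrm{error}_p(h)-\frac{\mathrm{consistency\ loss}_p(h)}{32\max\{1,R^2D\}} .
$$
*If all sufficiently short windows have positive weight, iterating $h\mapsto h^+$ converges to a consistent and conservative denoiser.*

Point masses are allowed. The guarantee therefore covers the weighted denoising loss of each individual image in $K$, however unlikely that image is under the training distribution.

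**Summary of Contributions:** In the bounded, continuous-time setting above:

1. We convert consistency loss into a reduction of the true error, simultaneously for all data distributions (Theorem 3.2). One correction takes polynomially many queries (Theorem 4.1). The general conversion rate is optimal up to a logarithm (Proposition 5.1).
2. We give a derivative-free penalty for non-conservativeness that is converted in the same way.
3. When all short windows are used, the iterates converge from any starting point. The denoisers that cannot be uniformly improved are exactly the consistent and conservative ones (Theorem 3.3).
4. If, in addition, the true denoiser is supplied on a set of positive measure, the iterates converge to it on the whole space (Theorem 3.3).

## 2 Background

**Diffusion processes in signal-to-noise coordinates.** Fix a nonempty compact convex set $K\subset\{x\in\mathbb R^d:|x|\le R\}$, and let $\Pi_K$ be the projection onto it. We describe a sample $x$ with noise variance $\sigma^2$ by $\tau=\sigma^{-2}$ and $y=\tau x$, as in stochastic localization (Montanari, 2023). The variable $\tau$ ranges over $I=(a,b)$, where $0\le a<b\le\infty$.

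A *denoiser* is a Borel map $h:\mathbb R^d\times I\to K$. Any network becomes one after applying $\Pi_K$, which cannot increase its error for data in $K$. In these coordinates the usual reverse SDE is
$$
dY_\tau=h(Y_\tau,\tau)\,d\tau+dB_\tau. \tag{1}
$$
We call (1) the sampler of $h$ and write $\mathbb E_h[\,\cdot\mid Y_\tau=y]$ for its expectations. By Girsanov's theorem it is well posed in law. Samplers started at the same point have equivalent laws on bounded time intervals.

**Exact denoisers.** The optimal denoiser of a distribution $p$ on $K$ is
$$
h^p=\nabla\log f,\qquad f(y,\tau)=\int e^{\langle x,y\rangle-\tau|x|^2/2}\,p(dx).
$$
We call a denoiser $m$ *exact* if $m=\nabla\log f$ for a smooth $f>0$ with $\partial_\tau f+\frac12\triangle f=0$ on $\mathbb R^d\times I$. By Itô's formula, these are the smooth denoisers that are both consistent and conservative.

Let $\gamma_t$ be the density of $N(0,tI_d)$, and let $H_t$ be convolution with $\gamma_t$. Since $f_\tau=f(\cdot,\tau)$ grows at most exponentially, $f_\tau=H_{s-\tau}f_s$ for $\tau<s$. We normalize $f$ so that each $f_\tau\gamma_\tau$ is a probability density.

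The sampler of $m$ has transition density $\gamma_{s-\tau}(y'-y)f_s(y')/f_\tau(y)$. We write $\mathbb E_m$ for this process with marginals $f_\tau\gamma_\tau$. When $m=h^p$, it is the noisy data process $Y_\tau=\tau X_0+B_\tau$ with $X_0\sim p$. By Bayes' rule,
$$
\mathrm{Law}(Y_\tau\mid Y_s=y')=N\!\left(\tfrac{\tau}{s}y',\ \tau\left(1-\tfrac{\tau}{s}\right)I_d\right),\qquad \tau<s. \tag{2}
$$
This law does not depend on $m$. We write $\mathsf N^{y'}_{\tau,s}$ for expectation over a point $y$ drawn from it.

If $b=\infty$, every exact denoiser is some $h^p$. Indeed, the bounded martingale $m(Y_s,s)$ converges to some $X_0\in K$, so $Y_s/s\to X_0$. Letting $s\to\infty$ in (2) identifies the marginals with those of $p=\mathrm{Law}(X_0)$.

**Score error.** Fix a positive, continuous, integrable weight $w$ on $I$. Define
$$
\langle u,v\rangle_m=\int_I w(\tau)\,\mathbb E_m\langle u(Y_\tau,\tau),v(Y_\tau,\tau)\rangle\,d\tau,
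\qquad
\mathcal E_m(h)=\|h-m\|_m^2 .
$$
By Tweedie's formula, $\mathcal E_{h^p}(h)$ is the squared score error with weight $w(\tau)/\tau^2$.

When $I=(0,b)$ is bounded and $w=1$, the quantity $\frac12\mathcal E_m(h)$ is the KL divergence of the true path law from the sampler's path law. For a point mass, it is the diffusion term in the variational bound on that point's negative log-likelihood (Kingma et al., 2021; Song et al., 2021).

## 3 Theory

We weight pairs $\tau<\tau'$ in $I$ by a Borel function $k(\tau,\tau')\ge0$ that vanishes when $\tau'-\tau>D$, where $D<\infty$. We assume that for every $s\in I$,
$$
\int k(s,\tau')\,d\tau'\le w(s),\qquad
\int k(\tau,s)\,d\tau\le w(s),\qquad
\iint_{\tau<s<\tau'}\frac{k(\tau,\tau')}{\tau'-\tau}\,d\tau\,d\tau'\le w(s). \tag{3}
$$
This is a normalization: the start, the end and a uniform point of a window each receive weight at most $w$. In particular, $\iint k\le\int w$. Two choices that satisfy (3) are:

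- $k=D^{-1}\min_{[\tau,\tau']}w$ on $\{\tau'-\tau\le D\}$;
- for bounded $I$, $k=(\varepsilon\tau')^{-1}\min_{[\tau,\tau']}w$ on $\{\tau'\le(1+\varepsilon)\tau\}$.

Write $\widehat z=z/|z|$, with $\widehat 0=0$, and $v\wedge z=vz^\top-zv^\top$. Antisymmetric matrices carry the inner product $\frac12\mathrm{tr}(\omega^\top\omega')$. Then $\langle\omega,v\wedge z\rangle=\langle v,\omega z\rangle$, $|v\wedge\widehat z|\le|v|$ and $|\omega\widehat z|\le|\omega|$.

**Definition 3.1 (Residuals).** For a window $(\tau,\tau')$ and a starting point $y$, let
$$
\begin{aligned}
r(y;\tau,\tau')&=\mathbb E_h\big[h(Y_{\tau'},\tau')\mid Y_\tau=y\big]-h(y,\tau),\\
\omega(y;\tau,\tau')&=\mathbb E_h\big[h(Y_{\tau'},\tau')\wedge\widehat{(Y_{\tau'}-y)}\mid Y_\tau=y\big].
\end{aligned}
$$
The *consistency loss* and the *rotation loss* are
$$
\mathcal C_m(h)=\iint k\;\mathbb E_m|r(Y_\tau;\tau,\tau')|^2,\qquad
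\mathcal S_m(h)=\iint k\;\mathbb E_m|\omega(Y_\tau;\tau,\tau')|^2 .
$$

Up to the choice of weights, $\mathcal C$ is the loss of Daras et al. (2023). The loss $\mathcal S$ uses the same trajectories and detects an asymmetric Jacobian without differentiating $h$.

We now define the correction. It has two parameters, $\beta\in\{0,1\}$ and $\mu\ge0$. For fixed $(y,\tau,\tau')$, with $r$ and $\omega$ evaluated there, put
$$
\zeta(y')=r+\beta\,\omega\,\widehat{(y'-y)},\qquad
\Gamma(y',s)=\mathbb E_h\big[\langle\zeta(Y_{\tau'}),h(Y_{\tau'},\tau')\rangle\mid Y_s=y'\big].
$$
Set $u_{\beta,\mu}=u_1-u_2-u_3$, where
$$
\begin{aligned}
u_1(y',s)&=\frac1{w(s)}\int k(s,\tau')\;r(y';s,\tau')\,d\tau',\\
u_2(y',s)&=\frac1{w(s)}\int k(\tau,s)\;\mathsf N^{y'}_{\tau,s}\big[\zeta(y')\big]\,d\tau\qquad(\text{with }\tau'=s),\\
u_3(y',s)&=\frac1{w(s)}\iint_{\tau<s<\tau'}k(\tau,\tau')\;\mathsf N^{y'}_{\tau,s}\big[(1+\mu\Gamma(y',s))\,\nabla\Gamma(y',s)\big]\,d\tau\,d\tau'.
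\end{aligned} \tag{4}
$$
The gradient acts on $y'$ with $y$ held fixed. The three terms collect the windows that start at $s$, end at $s$ and contain $s$. By Lemma A.1 the integrals converge absolutely for almost every $s$; we set $u_{\beta,\mu}=0$ where they do not. Nothing in (4) depends on the data.

**Theorem 3.2 (Self-correction).** *Let $h$ be any $K$-valued Borel denoiser, and let $k$ satisfy (3). The following hold for every exact $m$, and in particular for $m=h^p$ with any distribution $p$ on $K$.*

1. *We have $\langle u_{0,0},\,m-h\rangle_m=\mathcal C_m(h)$.*

2. *Let $\alpha=1/(32\max\{1,R^2D\})$ and $\mathcal Th=\Pi_K\big(h+\alpha\,u_{1,\,1/(4R^2)}\big)$. Then*
$$
\mathcal E_m(\mathcal Th)\le\mathcal E_m(h)-\alpha\big(\mathcal C_m(h)+\mathcal S_m(h)\big).
$$

3. *Suppose that $h$ is $L$-Lipschitz in the noisy sample $x=y/\tau$, and that $k$ vanishes unless $\tau'\le(1+\frac1{2L})\tau$. Then $\mathcal T_0h=\Pi_K(h+\frac18u_{0,0})$ satisfies*
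$$
\mathcal E_m(\mathcal T_0h)\le\mathcal E_m(h)-\tfrac18\,\mathcal C_m(h).
$$

The constant in part 3 depends on neither $d$ nor $K$. For $d$ independent copies of a one-dimensional model, the guaranteed gain thus grows linearly in $d$.

Part 2 needs no regularity, so it can be iterated. We say that $k$ *uses all short windows* if each point of $I$ has a neighborhood $J$ such that $k(\tau,\tau')>0$ for all $\tau<\tau'$ in $J$. Both choices above have this property. Below, convergence of denoisers means convergence in $L^2(\nu)$ for every finite, absolutely continuous measure $\nu$ on $\mathbb R^d\times I$.

**Theorem 3.3 (Repeated correction).** *Assume that $k$ satisfies (3) and uses all short windows. Let $h_0$ be any $K$-valued Borel denoiser.*

1. *The iterates $h_{n+1}=\mathcal Th_n$ converge to an exact denoiser $h_\infty$. For every exact $m$, the error $\mathcal E_m(h_n)$ is nonincreasing, and*
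$$
\mathcal E_m(h_\infty)+\alpha\sum_{n\ge0}\big(\mathcal C_m(h_n)+\mathcal S_m(h_n)\big)\le\mathcal E_m(h_0).
$$

2. *If $h_0$ is not almost everywhere equal to an exact denoiser, then $\mathcal E_m(\mathcal Th_0)<\mathcal E_m(h_0)$ for every exact $m$. If $h_0$ is exact, any $h'$ with $\mathcal E_m(h')\le\mathcal E_m(h_0)$ for all exact $m$ equals $h_0$ almost everywhere.*

3. *Let $m^*$ be exact, and let $U\subset\mathbb R^d\times I$ be a Borel set of positive measure. Define $h_{n+1}=m^*$ on $U$ and $h_{n+1}=\mathcal Th_n$ elsewhere. Then $\mathcal E_{m^*}(h_n)$ decreases to zero, and $h_n$ converges to $m^*$.*

Part 3 is an algorithmic counterpart of the uniqueness theorem of Daras et al. (2023). The measure $\nu$ may be concentrated on inputs that are arbitrarily unlikely under the data.

*Proof overview.* Take $\beta=\mu=0$, put $v=m-h$ and $v_s=v(Y_s,s)$, and condition on $Y_\tau=y$. The process $\Gamma(Y_s,s)$ is a martingale under the model. Under the true process it therefore has drift $\langle\nabla\Gamma,v_s\rangle$. Meanwhile, $m(Y_s,s)$ is a martingale under the true process. Comparing the two gives
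$$
|r|^2=\langle r,v_\tau\rangle-\mathbb E_m\langle r,v_{\tau'}\rangle-\mathbb E_m\int_\tau^{\tau'}\langle\nabla\Gamma,v_s\rangle\,ds .
$$
The right side is linear in the unknown error, with coefficients that the model can compute. These coefficients depend on the starting point $y$. By (2), we can average $y$ out without knowing $m$. This produces (4) and proves the identity.

A finite step also incurs a quadratic cost involving $|\nabla\Gamma|^2$. For Lipschitz $h$ we bound it directly. In general we apply Itô's formula to $\Gamma+\frac\mu2\Gamma^2$, whose second-order term pays for this cost.

Along the iteration the losses are summable. Parabolic compactness then gives a consistent limit point, and the rotation loss makes it conservative. This limit point is itself a valid choice of $m$. The distance to it is therefore monotone, which forces the whole sequence to converge. Full proofs are in Appendix A. ∎

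## 4 Method

The corrected denoiser can be evaluated at a point $(y',s)$ by Monte Carlo:

1. Draw windows that start at, end at or contain $s$, using the three measures in (3) divided by $w(s)$. Any missing mass contributes zero.
2. For the last two kinds, draw a starting point $y$ from (2) by adding noise to $y'$.
3. Estimate $r$ and $\omega$ by running the sampler from the start of the window.
4. Estimate $\Gamma$ and $\nabla\Gamma$ by running it from $y'$ and from small Gaussian perturbations of $y'$.
5. Average, take the step, and project onto $K$.

**Theorem 4.1 (Query complexity).** *Let $h^+$ be $\mathcal Th$ or $\mathcal T_0h$, and let $\eta\in(0,1)$. Assume that we can sample Gaussians and the windows of step 1, and compute $\Pi_K$. There is a randomized algorithm that returns a value $\widetilde h(y',s)\in K$ using $\mathrm{poly}(d,\,1+R^2D,\,1/\eta)$ evaluations of $h$ and real arithmetic operations. For every exact $m$, its output satisfies*
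$$
\mathbb E\,\mathcal E_m(\widetilde h)\le\mathcal E_m(h^+)+\eta R^2\int_Iw .
$$

The algorithm does not differentiate $h$, and the bound includes the error from discretizing its trajectories. The proof is in Appendix B.1.

*Remark 4.2.* The gradient of the consistency loss in Daras et al. (2023) also has three terms. Their implementation omits the one that accounts for the dependence of the trajectory on the model. Its counterpart here is $u_3$. The other difference is that we draw the starting point by forward noising, which makes the identity in Theorem 3.2 exact at any distance from the optimum.

## 5 Examples

**The conversion rate is nearly optimal.** No correction can remove more error than is present. The following example therefore limits even those corrections that know the data distribution.

**Proposition 5.1.** *Let $d=1$, $K=[-R,R]$, $I=(0,D)$, $w=1$ and $k=1/D$. Let $m=0$, the optimal denoiser of the point mass at the origin. If $R^2D$ is sufficiently large, there is a denoiser $h$ with*
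$$
0<\mathcal E_m(h)\le C\,\frac{\log(R^2D)}{R^2D}\;\mathcal C_m(h),
$$
*where $C$ is universal.*

The denoiser in the proof (Appendix B.2) is wrong only on a thin moving strip. True trajectories cross the strip quickly, while the model's own trajectories are carried away by it.

**The truncated gradient can increase the error.** This example is a direct calculation with unbounded data. Let $p=N(0,1)$, so that $h^p=y/(1+\tau)$. Consider
$$
h_\theta(y,\tau)=\frac{y}{1+\tau}+\theta\,\varphi(\tau),\qquad\varphi(\tau)=(1+\tau)^{-1/2}.
$$
Under the sampler, $Y_\tau/(1+\tau)$ has drift $\theta\varphi^3=-2\theta\varphi'$. Hence $r=\theta(\varphi(\tau)-\varphi(\tau'))$.

Differentiating $r^2/2$ with the trajectory frozen gives
$$
r\cdot\big(\varphi(\tau')-\varphi(\tau)\big)=-\theta\big(\varphi(\tau)-\varphi(\tau')\big)^2 .
$$
This is the negative of the true derivative. For $\theta\ne0$, every truncated gradient step on the consistency term increases $|\theta|$, and with it the score error.

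**Other repairs can also increase the error.** Let $d=1$, $I=(0,2)$, $m=0$ and $h=\mathbf 1\{\tau>1\}$.

- Propagating the low-noise predictions by consistency gives the constant denoiser $1$, which is worse for every weight.
- Retraining on the model's own samples fits the terminal law $N(1,2)$ and gives the constant denoiser $1/2$. This is worse by an arbitrarily large factor when $w$ is concentrated on $(0,1)$.

## 6 Related Work

The closest work is Daras et al. (2023), from which we take the consistency loss and the uniqueness argument at the end of Appendix A.3. Daras, Dimakis and Daskalakis (2024) and Kruse, Baldassari and Dokmanić (2026) use consistency to identify denoisers below the noise level of the data. Lai et al. (2023) and Deveney et al. (2023) bound errors of the deterministic sampler in terms of Fokker–Planck residuals. Deveney et al. also report that penalizing the residual can worsen the score matching objective. Chao et al. (2023) penalize the asymmetry of the Jacobian. We know of no earlier data-free update that provably lowers the true score error by a multiple of the consistency loss.

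The existence of a dominating rule for an estimator that is not generalized Bayes is the subject of classical complete class theorems (Brown, 1971; Brown, George and Xu, 2008). Part 2 of Theorem 3.3 is a statement of this type. What we add is an explicit dominating rule, its polynomial cost and the size of its gain. For the likelihood weighting, the variational bound already shows that the exact denoiser of the model's own output law is no worse than the model. That observation requires solving a new learning problem, and Section 5 shows that it fails for other weights.

Mohri, Schneider and Wu (2025) prove self-improvement by Bregman projection onto convex coherence constraints, under a fixed input distribution. Our constraint is not convex: $0$ and $\tanh y$ are exact, but their average is inconsistent. Our input distribution is also unknown.

Comparing two diffusions through a backward Kolmogorov equation is standard. It is the continuous form of the performance difference lemma (Kakade and Langford, 2002), and Giapitzakis et al. (2026) use it to study error accumulation in diffusion sampling. Averaging with (2) is a Rao–Blackwell step. The convergence proof uses Fejér monotonicity (Bauschke and Combettes, 2011). The failure of truncated gradients parallels Baird (1995). The simulation scheme is a variant of the time-randomized Euler scheme of Bencheikh and Jourdain (2022).

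## 7 Conclusions and Future Work

For bounded data, the consistency loss measures error that a diffusion model can remove by itself. One explicit correction removes it at a guaranteed rate for all data distributions at once. When all short windows are used, repeated correction leads to an exact denoiser.

The guarantee has limits. It concerns the weighted score error, so an individual noise level may get worse. With the likelihood weighting it improves the standard upper bound on the KL error of the samples, but not necessarily that error itself. Only a single correction is shown to have polynomial cost, and nesting corrections multiplies the costs. We prove no rate of convergence to $h_\infty$ and report no experiments. A natural next step is to distill each correction into a network and test how much of the gain survives.

## References

- Baird (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.
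- Bauschke, Combettes (2011). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer.
- Bencheikh, Jourdain (2022). Convergence in total variation of the Euler–Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. *SIAM J. Numer. Anal.*
- Brown (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42.
- Brown, George, Xu (2008). Admissible predictive density estimation. *Ann. Statist.* 36.
- Chao, Sun, Cheng, Lee (2023). On investigating the conservative property of score-based generative models. *ICML*.
- Daras, Dagan, Dimakis, Daskalakis (2023). Consistent diffusion models: mitigating sampling drift by learning to be consistent. arXiv:2302.09057.
- Daras, Dimakis, Daskalakis (2024). Consistent diffusion meets Tweedie. arXiv:2404.10177.
- Deveney, Stanczuk, Kreusser, Budd, Schönlieb (2023). Closing the ODE-SDE gap in score-based diffusion models through the Fokker–Planck equation. arXiv:2311.15996.
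- Giapitzakis, Moitra, Risteski, Rohatgi (2026). Error accumulation in reverse diffusion with an imperfect score: beyond path-space analyses. arXiv:2611.23617.
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kingma, Salimans, Poole, Ho (2021). Variational diffusion models. arXiv:2107.00630.
- Kruse, Baldassari, Dokmanić (2026). Learning clean generative processes from noisy measurements. arXiv:2610.42036.
- Krylov (1980). *Controlled Diffusion Processes*. Springer.
- Ladyzhenskaya, Solonnikov, Ural'tseva (1968). *Linear and Quasilinear Equations of Parabolic Type*. AMS.
- Lai, Takida, Murata, Uesaka, Mitsufuji, Ermon (2023). FP-Diffusion. arXiv:2210.04296.
- Mohri, Schneider, Wu (2025). Coherence mechanisms for provable self-improvement. arXiv:2511.08440.
- Montanari (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
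- Song, Durkan, Murray, Ermon (2021). Maximum likelihood training of score-based diffusion models. *NeurIPS*.

## Appendix A Proof of Theorems 3.2 and 3.3

Section A.1 collects preliminaries, and Sections A.2 and A.3 give the main proofs. The two lemmas on which they rest are proved in Sections A.4 and A.5.

### A.1 Preliminaries

We use the following standard facts, with $d+2<q<\infty$ (Ladyzhenskaya et al., 1968; Krylov, 1980).

- If $g$ and the distribution $\partial_sg+\frac12\triangle g$ are locally bounded, then $g\in W^{2,1}_{q,\mathrm{loc}}$, with interior norms controlled by those bounds.
- A bounded sequence in $W^{2,1}_{q,\mathrm{loc}}$ has a subsequence that converges locally uniformly together with its spatial gradients.
- Itô's formula holds for functions in $W^{2,1}_{q,\mathrm{loc}}$ along Brownian motion with bounded drift.

**Lemma A.1.** *Let $|h|\le R$, let $\Phi$ be bounded and Borel, and put $g_s(y)=\mathbb E_h[\Phi(Y_{\tau'})\mid Y_s=y]$. On $\{s<\tau'\}$ we have $g\in W^{2,1}_{q,\mathrm{loc}}$ and*
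$$
\partial_sg+\tfrac12\triangle g+\langle h,\nabla g\rangle=0,\qquad
\|\nabla g_s\|_\infty\le2\|\Phi\|_\infty\max\{(\tau'-s)^{-1/2},\,2\pi R\}. \tag{5}
$$
*For $s+\delta\le\tau'$,*
$$
g_s=H_\delta g_{s+\delta}+\int_0^\delta H_t\langle h_{s+t},\nabla g_{s+t}\rangle\,dt. \tag{6}
$$
*Under the sampler of any bounded denoiser, $g_s(Y_s)\to\Phi(Y_{\tau'})$ almost surely as $s\uparrow\tau'$.*

*Proof.* First let $\tau'-s\le(2\pi R)^{-2}$, and regard the gradient of (6), with $s+\delta=\tau'$, as an equation for $\nabla g$. We have $|\nabla H_tF|\le t^{-1/2}\|F\|_\infty$ and $\int_0^\delta t^{-1/2}(\delta-t)^{-1/2}dt=\pi$. The equation is therefore a $\frac12$-contraction in the norm $\sup_s(\tau'-s)^{1/2}\|\nabla g_s\|_\infty$. Its solution has norm at most $2\|\Phi\|_\infty$.

The resulting $g$ is bounded, solves the equation in (5), and lies in $W^{2,1}_{q,\mathrm{loc}}$. Also $g_s-H_{\tau'-s}\Phi\to0$ uniformly. By martingale convergence, $g_s(Y_s)\to\Phi(Y_{\tau'})$ under Wiener measure, and hence under every equivalent law. Itô's formula now identifies $g$ with the stated conditional expectation.

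For earlier times, apply the same argument with terminal value $g_{s+\delta}$, using the Markov property and $|g|\le\|\Phi\|_\infty$. ∎

The Picard iteration in this proof also shows that the functions in (4) are jointly measurable.

**Lemma A.2.** *Both residuals of an exact denoiser $m=\nabla\log f$ vanish.*

*Proof.* Put $\delta=\tau'-\tau$. From the transition density,
$$
\mathbb E_m[m(Y_{\tau'},\tau')\mid Y_\tau=y]=\frac{H_\delta\nabla f_{\tau'}(y)}{f_\tau(y)}=m(y,\tau).
$$
The rotation residual is $f_\tau(y)^{-1}\int\nabla f_{\tau'}(y+z)\wedge\widehat z\,\gamma_\delta(z)\,dz$. The field $\widehat z\gamma_\delta(z)$ is the gradient of a Lipschitz radial function with Gaussian decay. Integrating by parts gives zero, because the Hessian of $f_{\tau'}$ is symmetric. ∎

### A.2 Main proof of Theorem 3.2

Fix an exact $m$. Write $u=u_{\beta,\mu}$, $v=m-h$ and $\mathcal L=\mathcal C_m(h)+\beta\mathcal S_m(h)$. Along the true process, let $\Gamma_s=\Gamma(Y_s,s)$ and $\nabla\Gamma_s=\nabla\Gamma(Y_s,s)$, where the starting point is $y=Y_\tau$. Put
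$$
\mathcal G=\iint k\;\mathbb E_m\int_\tau^{\tau'}|\nabla\Gamma_s|^2\,ds .
$$

**Lemma A.3.** *The quantity $\mathcal G$ is finite, and*
$$
\langle u,v\rangle_m=\mathcal L+\frac\mu2\,\mathcal G-\frac\mu2\iint k\;\mathbb E_m\big[\Gamma_{\tau'}^2-\Gamma_\tau^2\big], \tag{7}
$$
$$
\|u\|_m\le\big(1+\sqrt{1+\beta}\big)\sqrt{\mathcal L}+\left(\iint k\,(\tau'-\tau)\,\mathbb E_m\int_\tau^{\tau'}(1+\mu\Gamma_s)^2|\nabla\Gamma_s|^2\,ds\right)^{1/2}. \tag{8}
$$

**Part 1** is (7) with $\beta=\mu=0$.

For the other parts, recall that $m$ takes values in $K$. Projection onto $K$ cannot increase the distance to $m$, so for every $\alpha>0$,
$$
\mathcal E_m\big(\Pi_K(h+\alpha u)\big)\le\mathcal E_m(h)-2\alpha\langle u,v\rangle_m+\alpha^2\|u\|_m^2. \tag{9}
$$

**Part 2.** Take $\beta=1$ and $\mu=1/(4R^2)$. Since $|r|\le2R$ and $|\omega|\le R$,
$$
|\Gamma|\le R(|r|+|\omega|)\le3R^2,\qquad \Gamma^2\le2R^2(|r|^2+|\omega|^2).
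$$
In particular, $|1+\mu\Gamma|\le2$. Then (7) and (8) give
$$
\langle u,v\rangle_m\ge\frac34\,\mathcal L+\frac{\mathcal G}{8R^2},\qquad
\|u\|_m^2\le2(1+\sqrt2)^2\mathcal L+8D\mathcal G\le12\mathcal L+8D\mathcal G .
$$
By (9), the error falls by at least
$$
\alpha\Big(\frac32-12\alpha\Big)\mathcal L+\alpha\Big(\frac1{4R^2}-8\alpha D\Big)\mathcal G .
$$
This is at least $\alpha\mathcal L$, because $\alpha\le1/32$ and $\alpha\le1/(32R^2D)$.

**Part 3.** Take $\beta=\mu=0$. The map $h(\cdot,s)$ is $(L/s)$-Lipschitz in $y$. By Grönwall's inequality, two solutions of (1) driven by the same noise separate by a factor of at most $(\tau'/s)^L$ between times $s$ and $\tau'$. Hence, on the support of $k$,
$$
(\tau'-\tau)\,|\nabla\Gamma_s|\le\frac{L(\tau'-\tau)}{\tau'}\Big(\frac{\tau'}{\tau}\Big)^L|r|\le\frac{\sqrt e}{2}\,|r| .
$$
So (8) gives $\|u\|_m^2\le(2+\sqrt e/2)^2\,\mathcal C_m(h)\le8\,\mathcal C_m(h)$. Apply (9) and part 1 with $\alpha=1/8$. ∎

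### A.3 Main proof of Theorem 3.3

**Lemma A.4.** *Assume that $k$ uses all short windows. Let $h_n$ be denoisers with $\sum_n(\mathcal C_m(h_n)+\mathcal S_m(h_n))<\infty$ for some exact $m$. Then a subsequence converges almost everywhere to an exact denoiser.*

Each norm $\|\cdot\|_m$ comes from a finite measure equivalent to Lebesgue measure, and denoisers are uniformly bounded. Convergence in one such norm therefore implies convergence in $L^2(\nu)$ for every finite, absolutely continuous $\nu$.

**Part 1.** By Theorem 3.2, the errors are nonincreasing and the losses are summable. Lemma A.4 gives a subsequence converging almost everywhere to an exact denoiser $h_\infty$. By bounded convergence, $\mathcal E_{h_\infty}(h_n)\to0$ along this subsequence.

Theorem 3.2 also applies with $m=h_\infty$, so $\mathcal E_{h_\infty}(h_n)$ is nonincreasing. Thus the whole sequence converges. Summing the inequalities of Theorem 3.2 and passing to the limit gives the stated bound.

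**Part 2.** If $\mathcal C_m(h_0)+\mathcal S_m(h_0)=0$ for some exact $m$, Lemma A.4 applied to the constant sequence shows that $h_0$ equals an exact denoiser almost everywhere. Otherwise the improvement is strict for every $m$. For the second claim, take $m=h_0$.

**Part 3.** Overwriting with $m^*$ cannot increase $\mathcal E_{m^*}$. The error is therefore nonincreasing, and the losses under $m^*$ are summable. By Lemma A.4, a subsequence converges to an exact $\bar m$, which equals $m^*$ almost everywhere on $U$.

By Fubini's theorem, at some time $\tau_0$ the two agree on a set of positive measure in $\mathbb R^d$. Both are real analytic in $y$, since $f_{\tau_0}=H_{s-\tau_0}f_s>0$. So they agree everywhere at $\tau_0$, and their processes have the same marginal there.

By (2), the characteristic functions $\chi_\tau$ of the marginals satisfy
$$
\chi_\tau(\xi)=\chi_s(\tau\xi/s)\,e^{-\tau(1-\tau/s)|\xi|^2/2},\qquad\tau<s.
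$$
Any one marginal thus determines all the others, and $\bar m=m^*$. Monotonicity again gives convergence of the whole sequence. ∎

### A.4 Proof of Lemma A.3

Fix a window and condition on $Y_\tau=y$. Through (11), expectations are under the true process with this conditioning. Write $v_s=v(Y_s,s)$ and $\ell=|r|^2+\beta|\omega|^2$. By (5) and Itô's formula,
$$
d\Gamma_s=\langle\nabla\Gamma_s,v_s\rangle\,ds+\langle\nabla\Gamma_s,dB_s\rangle,\qquad\tau\le s<\tau'.
$$
By Lemma A.1, $\Gamma_s$ converges boundedly to $\Gamma_{\tau'}=\langle\zeta(Y_{\tau'}),h(Y_{\tau'},\tau')\rangle$. Itô's formula for $\Gamma^2$ gives
$$
\mathbb E\int_\tau^{\tau'}|\nabla\Gamma_s|^2\,ds\le\|\Gamma\|_\infty^2+4R\,\|\Gamma\|_\infty\int_\tau^{\tau'}\|\nabla\Gamma(\cdot,s)\|_\infty\,ds .
$$
By (5), the right side is bounded in terms of $R$ and $D$. Hence $\mathcal G<\infty$.

**The identity on one window.** The definitions of $r$ and $\omega$ give
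$$
\Gamma_\tau=\ell+\langle r,h(y,\tau)\rangle .
$$
Lemma A.2 gives $\mathbb E\langle\zeta(Y_{\tau'}),m(Y_{\tau'},\tau')\rangle=\langle r,m(y,\tau)\rangle$. Since $h=m-v$,
$$
\mathbb E\,\Gamma_{\tau'}-\Gamma_\tau=\langle r,v_\tau\rangle-\mathbb E\langle\zeta(Y_{\tau'}),v_{\tau'}\rangle-\ell. \tag{10}
$$
The process $\Gamma_s+\frac\mu2\Gamma_s^2$ has drift $(1+\mu\Gamma_s)\langle\nabla\Gamma_s,v_s\rangle+\frac\mu2|\nabla\Gamma_s|^2$ and a square-integrable martingale part. Taking expectations and substituting (10), we obtain
$$
\begin{aligned}
&\langle r,v_\tau\rangle-\mathbb E\langle\zeta(Y_{\tau'}),v_{\tau'}\rangle-\mathbb E\int_\tau^{\tau'}\big\langle(1+\mu\Gamma_s)\nabla\Gamma_s,\,v_s\big\rangle\,ds\\
&\qquad=\ell+\frac\mu2\,\mathbb E\int_\tau^{\tau'}|\nabla\Gamma_s|^2\,ds-\frac\mu2\,\mathbb E\big[\Gamma_{\tau'}^2-\Gamma_\tau^2\big].
\end{aligned} \tag{11}
$$

**Averaging over windows.** Average (11) over $Y_\tau$ and integrate against $k$. All terms are absolutely integrable. On the left, condition the second term on $Y_{\tau'}$ and the integrand of the third on $Y_s$. By (2), these conditional expectations are the averages $\mathsf N$ in (4). By Fubini's theorem, the three terms become $\langle u_1,v\rangle_m$, $\langle u_2,v\rangle_m$ and $\langle u_3,v\rangle_m$. This proves (7).

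**The norm bound.** By Cauchy–Schwarz, Jensen's inequality and the three conditions in (3),
$$
w|u_1|^2\le\int k(s,\tau')\,|r|^2\,d\tau',\qquad
w|u_2|^2\le\int k(\tau,s)\,\mathsf N^{y'}_{\tau,s}|\zeta|^2\,d\tau,
$$
$$
w|u_3|^2\le\iint_{\tau<s<\tau'}k\,(\tau'-\tau)\;\mathsf N^{y'}_{\tau,s}\big[(1+\mu\Gamma)^2|\nabla\Gamma|^2\big].
$$
Set $y'=Y_s$, take $\mathbb E_m$ and integrate in $s$, again using (2). Since $|r|^2\le\ell$ and $|\zeta|^2\le(1+\beta)\ell$, the triangle inequality gives (8). ∎

### A.5 Proof of Lemma A.4

By summability, the residuals $r_n$ and $\omega_n$ of $h_n$ tend to zero almost everywhere on $\mathbb R^d\times\{k>0\}$.

**A consistent limit.** By Fubini's theorem, we can cover $I$ by countably many intervals $(c,\tau')$ such that $r_n(y;\tau,\tau')\to0$ for almost every $(y,\tau)\in\mathbb R^d\times(c,\tau')$. On each of these strips, put
$$
g_n(y,\tau)=\mathbb E_{h_n}[h_n(Y_{\tau'},\tau')\mid Y_\tau=y]=h_n(y,\tau)+r_n(y;\tau,\tau').
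$$
Write $J$ for the spatial Jacobian. By Lemma A.1,
$$
\partial_\tau g_n+\tfrac12\triangle g_n+J_{g_n}h_n=0,
$$
and $g_n$ is bounded in $W^{2,1}_{q,\mathrm{loc}}$. Pass to a diagonal subsequence along which $g_n$ and $J_{g_n}$ converge locally uniformly on every strip.

Since $h_n-g_n\to0$ almost everywhere, the limits agree on overlaps. They define a continuous $K$-valued map $\bar m$ with $h_n\to\bar m$ almost everywhere. Passing to the limit in distributions,
$$
\partial_\tau\bar m+\tfrac12\triangle\bar m+J_{\bar m}\,\bar m=0. \tag{12}
$$
Interior parabolic regularity shows that $\bar m$ is smooth. By (5), it is globally Lipschitz in $y$, locally uniformly in $\tau$.

**The limit has no rotation residual.** Start the samplers of $\bar m$ and $h_n$ at $(y,\tau)$. By Girsanov's theorem, their KL divergence on $[\tau,\tau']$ is
$$
\tfrac12\,\mathbb E_{\bar m}\Big[\int_\tau^{\tau'}|h_n-\bar m|^2(Y_s,s)\,ds\;\Big|\;Y_\tau=y\Big].
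$$
This tends to zero by bounded convergence, since each $Y_s$ with $s>\tau$ has a density. For almost every $\tau'$ we also have $h_n(\cdot,\tau')\to\bar m(\cdot,\tau')$ almost everywhere. Hence $\omega_n$ converges almost everywhere to the rotation residual $\bar\omega$ of $\bar m$.

It follows that for almost every $(y,\tau)$, we have $\bar\omega(y;\tau,\tau+\delta)=0$ along some sequence $\delta\downarrow0$.

**The limit is conservative.** Fix such a point and run the sampler of $\bar m$ from it. Put $m_0=\bar m(y,\tau)$ and $z=Y_{\tau+\delta}-y$. Then
$$
\bar\omega(y;\tau,\tau+\delta)=m_0\wedge\mathbb E\,\widehat z+\mathbb E\big[(\bar m(y+z,\tau+\delta)-m_0)\wedge\widehat z\,\big].
$$
For $s\in[\tau,\tau+\delta]$ we have $\mathbb E|\bar m(Y_s,s)-m_0|^2=O(\delta)$. By Girsanov's theorem and Pinsker's inequality, the law of $z$ is within $O(\delta)$ of $N(\delta m_0,\delta I_d)$ in total variation. Under that Gaussian, $\mathbb E\,\widehat z$ is a multiple of $m_0$. So the first term is $O(\delta)$.

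In the second term, $\delta^{-1/2}(\bar m(y+z,\tau+\delta)-m_0)$ is bounded in $L^2$. Jointly with $\widehat z$, it converges in law to $(J_{\bar m}Z,\widehat Z)$, where $Z\sim N(0,I_d)$. Since $\mathbb E[Z\widehat Z^\top]=d^{-1}\mathbb E|Z|\,I_d$,
$$
\delta^{-1/2}\,\bar\omega(y;\tau,\tau+\delta)\longrightarrow\frac{\mathbb E|Z|}{d}\big(J_{\bar m}-J_{\bar m}^\top\big)(y,\tau).
$$
Thus $J_{\bar m}$ is symmetric almost everywhere, and by continuity everywhere.

Write $\bar m=\nabla\phi$ with $\phi$ smooth. By (12), the function $\partial_\tau\phi+\frac12\triangle\phi+\frac12|\nabla\phi|^2$ depends only on $\tau$. Subtracting a function of $\tau$ from $\phi$ makes it zero. Then $f=e^\phi$ satisfies $\partial_\tau f+\frac12\triangle f=0$, so $\bar m$ is exact. ∎

## Appendix B Other proofs

The rescaling $(y,\tau,h)\mapsto(Ry,R^2\tau,h/R)$ preserves (1). We therefore take $R=1$ throughout. The letter $C$ denotes universal constants.

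### B.1 Proof of Theorem 4.1

**Simulating a measurable drift.** A step of length $\delta\le1$ from $(y,s)$ is
$$
y\longmapsto y+B_\delta+\delta\,h(y+B_V,\,s+V),
$$
where $B$ is a fresh Brownian motion and $V$ is uniform on $(0,\delta)$. We claim that over a time $T=N\delta$, the endpoint is within $C(1+T)\sqrt\delta$ of the endpoint of (1) in total variation.

Take $|\Phi|\le1$, and let $g$ be as in Lemma A.1. Consider a step from $s$ that is followed by $j\ge1$ further steps. During it, $|\nabla g|\le\Lambda_j:=C(1+(j\delta)^{-1/2})$. Put $F=g_{s+\delta}$. Differentiating (6) gives $|\nabla g_{s+t}-\nabla H_{\delta-t}F|\le2\Lambda_j\sqrt\delta$. Substituting this into (6),
$$
g_s=H_\delta F+\int_0^\delta H_t\langle h_{s+t},\nabla H_{\delta-t}F\rangle\,dt+O(\Lambda_j\delta^{3/2}). \tag{13}
$$

The expected value of $F$ after one simulated step is
$$
\mathbb E\,(H_{\delta-V}F)\big(y+B_V+\delta\,h(y+B_V,s+V)\big).
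$$
Expand around $y+B_V$, using $\|\nabla^2H_tF\|_{\mathrm{op}}\le\Lambda_jt^{-1/2}$. This also gives the right side of (13).

On the final step, both the true and the simulated expectations are within $C\sqrt\delta$ of $H_\delta\Phi$. Telescoping, the total error is at most
$$
C\sqrt\delta+C\delta^{3/2}\sum_{j=1}^{N-1}\Lambda_j\le C(1+T)\sqrt\delta ,
$$
which proves the claim.

**Removing the derivative.** Fix $\lambda\in(0,1)$. If $\tau'-s\ge2\lambda$, replace $\nabla\Gamma(y',s)$ by
$$
G(y',s)=\lambda^{-1/2}\,\mathbb E\big[Z\,\Gamma(y'+\sqrt\lambda Z,\,s+\lambda)\big],\qquad Z\sim N(0,I_d).
$$
Otherwise replace it by $G=0$.

In the first case $G=\nabla H_\lambda\Gamma(\cdot,s+\lambda)$, so (5) and (6) bound the error by $C\sqrt\lambda\,(1+(\tau'-s)^{-1/2})$. In the second case, (5) bounds it by $C(1+(\tau'-s)^{-1/2})$. These bounds are uniform in $y$ and $y'$. Their integral over $s\in(\tau,\tau')$ is at most $C(1+D)\sqrt\lambda$.

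Since $\iint k\le\int w$, the replacement changes $u(y',s)$ by at most a function $\epsilon(s)$ with
$$
\int w\,\epsilon\le C(1+D)\sqrt\lambda\int w .
$$

**Monte Carlo error.** After this replacement, the three terms of $u$ are the expectations of
$$
r,\qquad \zeta,\qquad (\tau'-\tau)(1+\mu\Gamma)\,G
$$
under the draws in steps 1 and 2 of Section 4. Each of these variables is bounded by $C(1+D)\sqrt{d/\lambda}$. We average each over $n$ draws.

For each draw, first estimate $r$ and $\omega$ from $n$ simulated trajectories with equal steps of length at most $\delta$. Then estimate $\Gamma$ and $\sqrt\lambda\,G$, which are linear in $(r,\omega)$, from $n$ fresh trajectories each. The quantities being averaged have norm at most $C(1+|Z|)$, and the estimates of $r$, $\omega$ and $\Gamma$ are bounded by $C$. Hence, uniformly in $(y',s)$, the resulting estimate of the modified $u$ has expected error at most
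$$
C(1+D)\sqrt{d/\lambda}\,\Big(n^{-1/2}+(1+D)\sqrt\delta\Big).
$$

Let $\widetilde h$ be the result of taking the step with this estimate and projecting onto $K$. The projection is $1$-Lipschitz, and
$$
|\widetilde h-m|^2\le|h^+-m|^2+4\,|\widetilde h-h^+| .
$$
Choose $\lambda$, and then $\delta$ and $1/n$, polynomially small in $\eta/(d(1+D))$. This gives the stated bound with $O(n^2(1+D/\delta))$ evaluations of $h$. ∎

### B.2 Proof of Proposition 5.1

Put $\ell=2\log D$ and $X_\tau=Y_\tau-\tau/2+D/4$. Define
$$
h(y,\tau)=\mathbf 1\{-\ell\le y-\tau/2+D/4<0\}.
$$

**The error is small.** Under the true process, $X$ is a Brownian motion with drift $-\frac12$. Its expected occupation density is at most $2$ at every point. So $0<\mathcal E_m(h)\le2\ell$.

**The consistency loss is large.** Start the sampler at $(y,\tau)$ with $\tau\le D/4$ and $|y|\le D/16$. Then $X_\tau>0$ and $h(y,\tau)=0$. Inside the strip, $X$ has drift $+\frac12$.

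Let $\psi(x)=(e^{-x}+x-1)\mathbf 1\{x<0\}$, which is $C^1$ and piecewise $C^2$. The drift of $\psi(X)$ is $\frac12$ inside the strip and $0$ above it. By optional stopping, $X$ reaches $-\ell$ before time $D$ with probability at most
$$
\frac{D}{2\psi(-\ell)}=O(1/D).
$$
If it does not, then $Y_D\ge D/4-\ell$. So for large $D$, with probability at least $\frac12$,
$$
\int_\tau^Dh(Y_s,s)\,ds=Y_D-y-(B_D-B_\tau)\ge D/10 .
$$
Since $h\ge0$, it follows that $\int_\tau^Dr(y;\tau,\tau')\,d\tau'\ge D/20$. By Cauchy–Schwarz, $\int_\tau^Dr^2\,d\tau'\ge D/400$.

Under the true process, $|Y_\tau|\le D/16$ with probability at least $\frac12$, for all $\tau\le D/4$ and large $D$. Therefore
$$
\mathcal C_m(h)\ge\frac1D\cdot\frac D4\cdot\frac12\cdot\frac D{400}=\frac D{3200}.
$$
Together with $\mathcal E_m(h)\le4\log D$, this proves the proposition. ∎
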